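# THE NUMBER OF RUNS NEEDED FOR ROBUST SIMULATION WITH AN AMBIGUOUS COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust simulation evaluates a policy by its worst expected output over a set of normal input distributions. Hu, Cao and Hong (2010) estimate this value by a change of measure and a sample-average approximation (SAA). We ask how many runs the task needs when the model is a black box with $d$ inputs and an output in $[0,1]$. Let the covariance matrix lie between $\Sigma_\ell$ and $\kappa\Sigma_\ell$. Fix $\kappa>1$, an accuracy below $1/2$, and the Mahalanobis radius of the set of means. We prove that the best adaptive procedure needs $S(\kappa)^{d/2+o(d)}$ runs, where $S$ is Specht's ratio. The lower bound holds even for smooth models that are monotone in the standardized inputs. The SAA needs at least $\kappa^{(d-1)/2}/100$ runs for accuracy $1/4$, whatever its sampling density. For $\kappa=2$, the two growth rates are $1.030^d$ and $1.414^d$. A truncated change of measure attains the optimal rate. We also obtain nearly matching bounds for small errors, and show that truncation is nearly optimal for every compact set of nondegenerate normal distributions.

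## 1 INTRODUCTION

Climate-economy models such as DICE (Nordhaus 2008) have uncertain inputs whose distribution is itself poorly known. Hu, Cao and Hong (2010, 2012) proposed to treat the inputs as multivariate normal, confine the mean vector and covariance matrix to ambiguity sets, and report the worst expected output. Their confidence region for the covariance matrix, and the set in their DICE study, are intervals in the positive semi-definite order. To avoid simulating each distribution separately, they reweight one sample by likelihood ratios and maximize the resulting SAA. They show that the SAA converges as the sample grows. This leaves open how large the sample must be, and how much any other method could save.

Existing results address parts of this question. Chatterjee and Diaconis (2018) determine the sample size of the importance sampling estimator for one target. Cérou, Héas and Rousset (2022) and Beh and Morio (2026) optimize the sampling density for a class of targets and for several expectations, respectively. These works do not bound arbitrary procedures. Li (2026) gives matching bounds for $\phi$-divergence balls, with samples drawn from the nominal distribution. Eldowa et al. (2024) bound the regret of a related bandit problem by a chi-squared capacity, with nearly matching lower bounds for three particular families. We know of no matching bounds for covariance ambiguity against procedures that choose their inputs freely.

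In this paper we prove such bounds for models with outputs in $[0,1]$. We first show that one nonadaptive sample with truncated likelihood ratios is nearly optimal for every compact ambiguity set. It loses at most a factor 18 in accuracy, and a factor of order $d^2$ times a logarithm in runs. We then compute the cost for covariance intervals with bounded eigenvalue ratios and bounded standardized means. Three classical constants appear:

- Specht's ratio governs the optimal cost at a fixed accuracy.
- The Kantorovich constant governs the optimal cost at an exponentially small error.
- The ratio $\kappa$ itself governs the cost of the SAA at a fixed accuracy. Neither another sampling density nor self-normalization reduces this rate.

Several of our tools come from elsewhere. Truncated weights were studied by Ionides (2008) and used for optimization by Papini et al. (2019). The functional in Equation (5) is a rescaling of the $L_1$-coverage of Amortila, Foster and Krishnamurthy (2024), who use it to prove upper bounds in reinforcement learning. Our formula for the dependence on accuracy has the shape of the soft-covering exponent of Yagli and Cuff (2019). The tendency of an optimizer to exploit large weights was described by Swaminathan and Joachims (2015). Testing a procedure on random integrands is a standard device (Novak 1988).

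Section 2 formulates the problem, and Section 3 proves the bounds. Section 4 applies them to the ambiguity sets used in policy evaluation and concludes.

## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $\Theta=\mathscr M\times\mathscr S$ be a compact set of pairs $\theta=(\mu,\Sigma)$, with $\mu\in\Re^d$ and $\Sigma$ positive definite. Let $\phi_\theta$ denote the corresponding normal density. A model is a measurable function $c:\Re^d\to[0,1]$, and we wish to estimate

$$v(c)=\max_{\theta\in\Theta}g(\theta),\qquad g(\theta)=\int c\,\phi_\theta .$$

A run evaluates $c$ at one point. A procedure may choose each point using a random seed and all earlier outputs. It has *accuracy* $\epsilon$ if, for every model, its answer is within $\epsilon$ of $v(c)$ with probability at least $3/4$. Let $n^*(\epsilon)$ be the smallest budget of runs with which some procedure has accuracy $\epsilon$. Computation between runs is not counted.

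### 2.2 The Ambiguity Sets

Our explicit results concern $\mathscr S=\{\Sigma:\Sigma_\ell\preccurlyeq\Sigma\preccurlyeq\Sigma_u\}$. An affine change of inputs puts this set in the following standard form.

**Assumption 1.** *$\Sigma_\ell=I$ and $\Sigma_u=\mathrm{diag}(\kappa_1,\dots,\kappa_d)$, where $1\le\kappa_i\le\bar\kappa$. The set $\mathscr M$ contains $0$ and lies in the Euclidean ball of radius $r$ about $0$.*

In the DICE study, and for confidence regions, all $\kappa_i$ equal a common value $\kappa$. Throughout, $C$ is a positive constant that may change from line to line and, unless stated otherwise, depends only on $\bar\kappa$.

For $\kappa>1$ and $0<\beta\le1$, let

$$s=s_\beta(\kappa)=\frac{\beta}{1+\beta}\,\frac{\kappa^{1+\beta}-1}{\kappa^\beta-1},\qquad \rho=\frac{\beta(\kappa-1)}{\kappa^\beta-1},\qquad K_\beta(\kappa)=\frac{s^{1+\beta}}{\kappa^\beta\rho}.$$

We extend these by continuity to $\beta=0$ and $\kappa=1$. For $\kappa>1$, direct calculation gives

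$$1<s<\kappa,\qquad (1+\beta)s-\beta\kappa=\rho\ge1,\qquad (1+\beta)s-\beta=\kappa^\beta\rho. \tag{1}$$

As $\beta$ goes from 0 to 1, $s$ goes from the logarithmic mean $L=(\kappa-1)/\log\kappa$ to the arithmetic mean $(\kappa+1)/2$. The number $K_\beta\ge1$ is the generalized Kantorovich constant (Furuta et al. 2005), and $K_1=(\kappa+1)^2/(4\kappa)$. The ratio of Specht (1960) is

$$S(\kappa)=L\,e^{1/L-1}.$$

With $\sigma(a)=\log[\sinh(a/2)/(a/2)]$, the definitions give

$$\log K_\beta(e^a)=(1+\beta)\sigma((1+\beta)a)-\beta\sigma(\beta a)-\sigma(a).$$

Because $\sigma$ is even and analytic with $\sigma(0)=0$, this is $a^2$ times a smooth function of $(\beta,a)$. Its derivative in $\beta$ at $\beta=0$ is $\sigma(a)+a\sigma'(a)=\log S(e^a)=a^2/8+O(a^4)$. Therefore,

$$\log K_\beta(\kappa)\le\beta\log S(\kappa)+C\beta^2\log^2\kappa. \tag{2}$$

Moreover, $\log K_\beta$ and $\log S$ are Lipschitz in $\kappa\in[1,\bar\kappa]$, uniformly in $\beta$.

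### 2.3 A Truncated Change of Measure

Let $\xi_1,\dots,\xi_n$ be independent draws from a positive density $f$. The SAA of Hu, Cao and Hong (2010) maximizes

$$\bar g_n(\theta)=\frac1n\sum_{j=1}^n c(\xi_j)\frac{\phi_\theta(\xi_j)}{f(\xi_j)}. \tag{3}$$

We instead choose a level $t>0$ and maximize

$$\hat g_n(\theta)=\frac1n\sum_{j=1}^n c(\xi_j)\min\left\{\frac{\phi_\theta(\xi_j)}{f(\xi_j)},\,t\right\}. \tag{4}$$

We call $(f,t)$ an *$\epsilon$-cover* if

$$\sup_{\theta\in\Theta}\int\frac{\phi_\theta^2}{\phi_\theta+tf}\le\epsilon, \tag{5}$$

and we let $M(\epsilon)$ be the infimum of $t/\epsilon$ over all $\epsilon$-covers. By the Cauchy–Schwarz inequality, each integral in (5) is at least $1/(1+t)$. Hence $t\ge1$ whenever $\epsilon\le1/2$.

## 3 BOUNDS ON THE NUMBER OF RUNS

### 3.1 General Ambiguity Sets

We begin with a result that does not need Assumption 1.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every compact $\Theta$ and $0<\epsilon\le1/2$:*

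1. *$n^*(\epsilon/9)\ge M(\epsilon)$;*
2. *if $(f,t)$ is an $\epsilon$-cover and $n\ge C_0d^2(t/\epsilon)\log(t/\epsilon)$, then for every model, $\sup_\theta|\hat g_n(\theta)-g(\theta)|\le2\epsilon$ with probability at least $3/4$.*

Theorem 1 limits the value of adaptivity. If any procedure estimates the single number $v(c)$ to accuracy $\epsilon/9$ with $N$ runs, then (4) estimates the whole function $g$ to accuracy $2\epsilon$ with $O(d^2N\log N)$ runs. The lower bound uses the following random models.

**Lemma 1.** *Let $b:\Re^d\to[0,1]$ be measurable. Partition $\Re^d$ into cubes of side $\delta$, and let $\bar b$ be the average of $b$ on each cube. Independently on each cube, set $c=1$ with probability $1/2+\bar b/4$ and $c=0$ otherwise. Then $\sup_\theta|g(\theta)-\frac12-\frac14\int b\phi_\theta|\to0$ in probability as $\delta\to0$.*

*Proof.* For fixed $\theta$, the variance of $g(\theta)$ is at most $\delta^d\|\phi_\theta\|_\infty$. Its mean is $\frac12+\frac14\int b\bar\phi_\theta$, where the cube averages $\bar\phi_\theta$ converge to $\phi_\theta$ in $L^1$. The family $\{\phi_\theta\}$ is compact in $L^1$, so a finite net makes the convergence uniform. ∎

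*Proof of Theorem 1.* For part 1, we construct a cover whose Lagrange multipliers also define hard models. Choose members $\phi_1,\dots,\phi_k$ of the family that form an $\epsilon/10$-net in $L^1$, and put $a=0.9\epsilon$. For $y\in[0,\infty)^k$, let

$$\Phi(y)=\int\min_{\lambda\ge0}\left\{\lambda+\sum_i y_i\frac{\phi_i(x)^2}{\phi_i(x)+\lambda}\right\}dx-a\sum_iy_i .$$

The inner problem has a unique minimizer $\lambda(x)$. Write $b_i=\phi_i/(\phi_i+\lambda)$. By the envelope theorem and dominated convergence, $\Phi$ is continuous and $\partial\Phi/\partial y_i=\int b_i\phi_i-a$. The trial value $\lambda=(2/a)\sum_i\phi_i$ shows that $\Phi(y)\le2k/a-(a/2)\sum_iy_i$. Hence $\Phi$ has a maximizer $y$, at which

$$\int b_i\phi_i\le a\ \text{ for all } i,\quad\text{with equality if } y_i>0. \tag{6}$$

Let $Y=\sum_iy_i$. If $Y\le1$, then $\lambda\equiv0$, which contradicts (6). So $Y>1$, $\lambda>0$ everywhere, and the inner first-order condition reads

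$$\sum_iy_ib_i(x)^2=1\quad\text{for all }x. \tag{7}$$

Since $\lambda b_i\le\phi_i$, we obtain $t:=\int\lambda=\sum_iy_i\int\lambda b_i^2\le aY$. The map $u\mapsto u^2/(u+\lambda)$ is 1-Lipschitz, so (6) makes $(\lambda/t,t)$ an $\epsilon$-cover. Thus $M(\epsilon)\le Y$.

Suppose that a procedure has accuracy $\epsilon/9$ with $n\le Y$ runs. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of its history when the model is drawn as in Lemma 1 with $b=0$ and $b=b_i$, respectively. Write KL for relative entropy. A run at $x$ in a new cube contributes $-\frac12\log(1-\bar b_i(x)^2/4)\le\bar b_i(x)^2/6$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. A run in a previously visited cube contributes nothing. By the chain rule, Jensen's inequality and (7),

$$\sum_i\frac{y_i}{Y}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{n}{6Y}\le\frac16 .$$

By Pinsker's inequality, some $i$ with $y_i>0$ has $\mathbb P_i$ within total variation distance $0.29$ of $\mathbb P_0$.

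As $\delta\to0$, Lemma 1 and (6) give, in probability, $v(c)=1/2+o(1)$ for the first model and $v(c)\ge1/2+a/4-o(1)$ for the second. Note that $a/8>\epsilon/9$. The answer therefore exceeds $1/2+a/8$ with probability at most $1/4+o(1)$ under $\mathbb P_0$, and at least $3/4-o(1)$ under $\mathbb P_i$. This is a contradiction.

For part 2, put $h_\theta=c\min\{\phi_\theta/f,t\}$. By (5),

$$0\le g(\theta)-\mathrm E_fh_\theta\le\int(\phi_\theta-tf)_+\le\epsilon,\qquad \mathrm E_fh_\theta^2\le2t\int\frac{\phi_\theta^2}{\phi_\theta+tf}\le2t\epsilon .$$

We use the following maximal inequality (Chernozhukov, Chetverikov and Kato 2014, Corollary 5.1, with van der Vaart and Wellner 1996, Theorem 2.6.7). Consider a pointwise measurable class of functions bounded by $t$, with second moments at most $\omega^2\le t^2$, whose subgraphs have VC dimension at most $V$. The expected uniform deviation of its sample means is at most an absolute constant times

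$$\omega\sqrt{V\log(2t/\omega)/n}+Vt\log(2t/\omega)/n .$$

Our class is pointwise measurable by continuity in $\theta$. The event $u<h_\theta(x)$ depends on $\theta$ only when $0<u<tc(x)$, and it is then the event $\log\phi_\theta(x)-\log(uf(x)/c(x))>0$. These functions of $(x,u)$ lie in a linear space of dimension $(d+1)(d+2)/2+1$, so we may take $V=4d^2$. With $\omega^2=2t\epsilon$ and $C_0$ large, the expected deviation is at most $\epsilon/4$. Markov's inequality completes the proof. ∎

### 3.2 Covariance Intervals

We now evaluate $M$ under Assumption 1. Let

$$\Lambda(\beta)=\frac12\sum_{i=1}^d\log K_\beta(\kappa_i),\qquad \Gamma(\epsilon)=\min_{0<\beta\le1}e^{\Lambda(\beta)/\beta}\,\epsilon^{-1-1/\beta}\quad(0<\epsilon<1).$$

Let $f_\beta$ be the centered normal density with covariance $\Sigma_\beta=\mathrm{diag}(s_\beta(\kappa_i))$.

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\epsilon<1$.*

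1. *With $H=e^{r^2}\Gamma(\epsilon/2)$, the estimator (4) attains accuracy $\epsilon$ with $\lceil C_0d^2H\log H\rceil$ runs, sampling from some $f_\beta$.*
2. *Let $G=C\sqrt d$ if all $\kappa_i$ are equal, and $G=\exp(C\sqrt d\log 2d)$ otherwise. If $G\epsilon<1$, then $n^*(\epsilon)\ge\Gamma(G\epsilon)$.*

For $\epsilon\le e^{-Cd}$, we have $\beta\Lambda'(\beta)-\Lambda(\beta)\le\log(1/\epsilon)$, so the minimum defining $\Gamma$ is attained at $\beta=1$. For a common $\kappa$ and fixed $r$, Theorem 2 then shows that $n^*(\epsilon)$ equals

$$\left(\frac{\kappa+1}{2\sqrt\kappa}\right)^{d}\frac1{\epsilon^2}$$

up to a factor polynomial in $d$ and $\log(1/\epsilon)$.

*Proof of part 1.* We first note that, for $E=\mathrm{diag}(e_i)\succcurlyeq0$ and $0\preccurlyeq P\preccurlyeq I$,

$$\log\det(I+E^{1/2}PE^{1/2})\ge\sum_iP_{ii}\log(1+e_i). \tag{8}$$

Indeed, let $(z_j)$ be an orthonormal eigenbasis of $P^{1/2}EP^{1/2}$, and put $\pi_{ij}=(P^{1/2}z_j)_i^2$. The left side equals $\sum_j\log(1+\sum_i\pi_{ij}e_i)$. Since $\sum_i\pi_{ij}\le1$ and $\sum_j\pi_{ij}=P_{ii}$, concavity gives (8).

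Let $D=\Sigma_u-I$. Every $\Sigma\in\mathscr S$ has the form $I+D^{1/2}PD^{1/2}$ with $0\preccurlyeq P\preccurlyeq I$. By (1),

$$Q:=(1+\beta)\Sigma_\beta-\beta\Sigma=\mathrm{diag}(\rho_i)+\beta D^{1/2}(I-P)D^{1/2}\succcurlyeq I .$$

Apply (8) to $\Sigma$. Apply it also to $Q$, after factoring out $\mathrm{diag}(\rho_i)$, with $I-P$ and $e_i=\kappa_i^\beta-1$. The terms in $P_{ii}$ cancel, leaving

$$\beta\log\det\Sigma+\log\det Q\ge\sum_i\log(\kappa_i^\beta\rho_i).$$

A Gaussian integration now gives

$$\int\phi_\theta^{1+\beta}f_\beta^{-\beta}=\frac{(\det\Sigma_\beta)^{(1+\beta)/2}}{(\det\Sigma)^{\beta/2}(\det Q)^{1/2}}\exp\left\{\frac{\beta(1+\beta)}2\mu^TQ^{-1}\mu\right\}\le e^{\Lambda(\beta)+\beta r^2}. \tag{9}$$

Because $\phi^2/(\phi+tf)\le\phi\,(\phi/(tf))^\beta$, the pair $(f_\beta,t)$ is an $\epsilon/2$-cover for $t=e^{r^2}(2e^{\Lambda(\beta)}/\epsilon)^{1/\beta}$. Choose the best $\beta$ and apply Theorem 1. ∎

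*Proof of part 2.* We show that, for every $(f,t)$,

$$\sup_\theta\int\frac{\phi_\theta^2}{\phi_\theta+tf}\ge\frac1{G_0}\min_{0\le\beta\le1}e^{\Lambda(\beta)}t^{-\beta}, \tag{10}$$

where $G_0\ge2$ has the form stated for $G$. This suffices. If $(f,t)$ is a $9\epsilon$-cover and $9G_0\epsilon<1$, the minimizer in (10) must be positive, and rearranging gives $t/(9\epsilon)\ge\Gamma(9G_0\epsilon)$. Theorem 1 then applies with $G=9G_0$.

*Step 1: Blocks.* Lowering some $\kappa_i$ shrinks $\Theta$, so it can only reduce the left side of (10). We arrange that the coordinates with $\kappa_i>1$ form $B$ blocks, each of even size at least 4 and with a constant value of $\kappa_i$.

If all $\kappa_i$ are equal, we reset at most three of them to 1. Then $B\le1$ and $\Lambda$ changes by at most $C$. In general, we first round each $\kappa_i$ down to the grid $1+d^{-1/2}\mathbb Z$, and then reset at most three per block. Then $B\le\bar\kappa\sqrt d$ and $\Lambda$ changes by at most $C\sqrt d$. It remains to prove (10) for the modified set with $G_0=2(C\sqrt d)^B$.

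Fix a minimizer $\beta$ in (10), and put $y=\Lambda'(\beta)-\log t$. Optimality on $[0,1]$ gives

$$\beta y\le0\le(1-\beta)y. \tag{11}$$

*Step 2: The derivative of $\Lambda$.* Consider a block with value $\kappa$. For $\lambda\in\{1,\kappa\}$, put $u(\lambda)=\lambda/((1+\beta)s-\beta\lambda)$, and write $u_0=u(1)$ and $u_1=u(\kappa)$. By (1), $\kappa^{-2}\le u_0<1<u_1\le\kappa$. Define $w\in(0,1)$ by $(1-w)u_0+wu_1=1$.

For both values of $\lambda$, (1) gives

$$\log K_\beta=(1+\beta)\log s-\beta\log\lambda-\log((1+\beta)s-\beta\lambda).$$

Differentiating in $\beta$, we find

$$\partial_\beta\log K_\beta=\log\frac s\lambda+(u(\lambda)-1)\left(\frac1{1+\beta}-\frac{\beta\,\partial_\beta s}{s}\right).$$

Averaging these two identities with weights $1-w$ and $w$ yields

$$\partial_\beta\log K_\beta=\log s-w\log\kappa. \tag{12}$$

*Step 3: A random covariance matrix.* Let the block have size $p=2l$. Choose $j\in\{1,\dots,l-1\}$ such that $w\in\mathcal I=[\frac{j-1}{l-1},\frac j{l-1}]$. Then $|j-lw|\le1$. On this block, set $\Sigma=I+(\kappa-1)P$, where $P$ is a uniformly random orthogonal projection of rank $2j$. Do this independently for all blocks, use the identity on the remaining coordinates, and let $\theta=(0,\Sigma)$.

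For this $\theta$, the integral in (9) equals $e^{\Lambda(\beta)}$. So $q_\theta=e^{-\Lambda(\beta)}\phi_\theta^{1+\beta}f_\beta^{-\beta}$ is a normal density. We draw $x$ from it, which on each block amounts to

$$x=\sqrt s\,\big(\sqrt{u_1}P+\sqrt{u_0}(I-P)\big)z$$

with $z$ standard normal. Put $V=|Pz|^2/|z|^2$ and $U=u_0+(u_1-u_0)V$. Then $V$ has the $\mathrm{Beta}(j,l-j)$ distribution and is independent of $|z|$, and $|x|^2=sU|z|^2$. Rotating $P$ and $z$ together preserves their law and $V$, and it rotates $x$. Hence, *given $V$ alone, $x$ is centered normal with covariance $sUI$ on the block.*

The density of $V$ at $\nu$ is $(l-1)\Pr\{\mathrm{Bin}(l-2,\nu)=j-1\}$. For $\nu\in\mathcal I$, the integer $j-1$ is a mode of this binomial distribution. By Chebyshev's inequality, at most $3\sqrt l$ integers carry three quarters of its mass, so a mode has probability at least $1/(4\sqrt l)$. Therefore, the event $\mathcal A$ that $V\in\mathcal I$ in every block has probability at least $(4\sqrt d)^{-B}$. On $\mathcal A$, every block satisfies $|U-1|\le4\bar\kappa/p$.

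*Step 4: Two conditional expectations.* The contribution of a block to $\log(\phi_\theta(x)/f_\beta(x))$ is

$$l\log s-j\log\kappa+\frac{(U-1)|z|^2}{2(1+\beta)} .$$

By (12), its contribution to $\Lambda'(\beta)$ is $l\log s-lw\log\kappa$. Thus $\zeta=\log(\phi_\theta(x)/f_\beta(x))-\Lambda'(\beta)$ satisfies $\mathrm E[\,|\zeta|\mid\mathcal A]\le CB$.

Next let $R=f(x)/f_\beta(x)$. Given the values of $V$, the relative entropy of the law of $x$ with respect to $f_\beta$ is the sum over blocks of $\frac p2(U-1-\log U)$. On $\mathcal A$ this is at most $CB$. We use the entropy inequality $\int h\psi\le\mathrm{KL}(\psi\|f_\beta)+\log\int e^hf_\beta$, valid for any density $\psi$ and $h\ge0$, with $h=\log(1+f/f_\beta)$. It gives

$$\mathrm E[\log(1+R)\mid\mathcal A]\le CB+\log2 .$$

*Step 5: Conclusion.* Changing the measure to $q_\theta$ and using (11), we have

$$\mathrm E\int\frac{\phi_\theta^2}{\phi_\theta+tf}
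=e^{\Lambda(\beta)}t^{-\beta}\,\mathrm E\frac1{e^{\beta(y+\zeta)}+Re^{-(1-\beta)(y+\zeta)}}
\ge e^{\Lambda(\beta)}t^{-\beta}\,\mathrm E\frac{e^{-|\zeta|}}{1+R}.$$

By Jensen's inequality given $\mathcal A$, the last expectation is at least $\frac12(4\sqrt d)^{-B}e^{-CB}$. This proves (10). ∎

### 3.3 Fixed Accuracy and Monotone Models

The lower bound of Theorem 2 needs a small $\epsilon$, and it rests on irregular models. The next theorem removes both restrictions for the leading exponential rate.

**Theorem 3.** *Suppose that Assumption 1 holds and $0<\epsilon<1/2$. Let $\Lambda_0=\frac12\sum_i\log S(\kappa_i)$, and allow $C$ to depend on $\bar\kappa$, $r$ and $\epsilon$. Then:*

1. *$\Lambda_0-Cd^{4/5}\le\log n^*(\epsilon)\le\Lambda_0+C\sqrt d$;*
2. *the lower bound in part 1 holds even if the model is known to be infinitely differentiable with $0\le\partial c/\partial x_i\le d^{-1/2}$ for all $i$, and each run also returns all derivatives;*
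3. *if all $\kappa_i=\kappa$, then $|\log n^*(\epsilon)-\frac d2\log S(\kappa)|\le C(\sqrt d\log\kappa+\log2d)$.*

Note that accuracy $1/2$ needs no runs at all. When $\kappa>1$ is fixed, any fixed improvement on it already has the full exponential cost. Note also that monotonicity makes a box of means trivial, because the upper corner is worst. Part 2 shows that it does not change the exponent for the covariance matrix. We need a set that is likely under a hidden covariance matrix but hard to find.

**Lemma 2.** *Let $\kappa=e^a\in[1,\bar\kappa]$, $p\ge1$ and $h\ge1$. There exist a random matrix $I\preccurlyeq\Sigma\preccurlyeq\kappa I$ of order $p$ and an associated closed set $T\subset\Re^p$ such that $\int_T\phi_{(0,\Sigma)}\ge1-4/h^2$ always and, for every fixed $x$,*

$$\Pr\{\mathrm{dist}(x,T)\le h\}\le S(\kappa)^{-p/2}e^{C(1+ah\sqrt p)},$$

*where $C$ depends only on $\bar\kappa$.*

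*Proof.* Let $J(w,a)=\log(1-w+we^a)-wa$ for $w\in[0,1]$. Both $J$ and $\partial_aJ$ vanish at $a=0$, and $0\le\partial_a^2J\le1/4$. The maximum over $w$ is $\log S(\kappa)\le a^2/8$. For $a>0$ it is attained at $w^*=1/a-1/(e^a-1)$, which stays away from 0 and 1 when $\kappa\le\bar\kappa$.

Let $C_1$ be a large constant. If $a\sqrt p\le C_1h$, the stated bound exceeds 1 for a suitable $C$, and we take $\Sigma=I$ and $T=\Re^p$. Otherwise $p$ is large and $h/\sqrt p$ is small. Let $k=\lceil w^*p\rceil$, so that $k$ and $p-k$ are both of order $p$. Take a uniformly random projection $P$ of rank $k$, and set $\Sigma=I+(\kappa-1)P$ and

$$T=\{x:|Px|\ge\sqrt\kappa(\sqrt k-h),\ \ |(I-P)x|\le\sqrt{p-k}+h\}.$$

A chi variable satisfies $\mathrm E(\chi_k-\sqrt k)^2\le\mathrm E(\chi_k^2-k)^2/k=2$. The first claim follows from Markov's inequality.

If $\mathrm{dist}(x,T)\le h$, then $x\ne0$ and

$$\frac{|Px|^2/k}{|(I-P)x|^2/(p-k)}\ge e^{a'},\qquad a'=a-\frac{C_2h}{\sqrt p}.$$

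Here $C_2$ does not depend on $C_1$, so we may assume $a'>0$. Put $w=k/p$. For fixed $x\neq0$, this event has probability $\Pr\{(1-w)X\ge we^{a'}X'\}$, where $X\sim\chi^2_k$ and $X'\sim\chi^2_{p-k}$ are independent. Chernoff's bound with parameter $(1-e^{-a'})/2$ is $e^{-pJ(w,a')/2}$. Finally,

$$J(w,a')\ge J(w,a)-\frac a4(a-a')\ge\log S(\kappa)-\frac Cp-\frac{C_2ah}{4\sqrt p}.\qquad∎$$

*Proof of Theorem 3.* Let $A=(\sum_i\log^2\kappa_i)^{1/2}$. Taking $\beta=1/(1+A)$ in (2) gives $\log\Gamma(\epsilon/2)\le\Lambda_0+C(1+A)$. Both upper bounds follow from Theorem 2.

The lower bounds use the following observation. Let $c_0$ be a fixed model and $c_1$ a random one, with $v(c_1)-v(c_0)>2\epsilon$ always. Suppose that a run at any fixed point distinguishes them with probability at most $\pi$. Execute a procedure of accuracy $\epsilon$ on both, with the same seed. The two answers must differ with probability at least $1/2$. They can differ only if a point visited under $c_0$ distinguishes the models. Hence $n\ge1/(2\pi)$.

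For part 3, apply Lemma 2 with $p=d$ and a constant $h$ such that $1-4/h^2>2\epsilon$. Take $c_0=0$ and $c_1=\mathbf 1_T$.

For parts 1 and 2, we may assume that $d$ is large, since at least one run is always needed. Round each $\kappa_i$ down to the grid $1+d^{-1/5}\mathbb Z$. This gives $B\le\bar\kappa d^{1/5}$ blocks and changes $\Lambda_0$ by at most $Cd^{4/5}$. Apply Lemma 2 independently to each block with $h=d^{1/5}$, and let $T$ be the product of the resulting sets. Then $\int_T\phi_{(0,\Sigma)}\ge1-4\bar\kappa d^{-1/5}$. Since $B+h\sqrt{Bd}\le Cd^{4/5}$, every fixed $x$ satisfies

$$\Pr\{\mathrm{dist}(x,T)\le h\}\le e^{-\Lambda_0+Cd^{4/5}}. \tag{13}$$

Let $0<\eta\le1/2$, and write $\mathrm{dist}_1$ for distance in the $\ell_1$ norm. Define

$$\ell(x)=\frac\eta{\sqrt d}\sum_ix_i,\qquad \psi(x)=\left(1-\frac\eta{\sqrt d}\,\mathrm{dist}_1(x,T)\right)_+ .$$

Obtain $c_0$ from $\ell$, and $c_1$ from $\ell+\psi$, by clipping to $[0,1]$ and then convolving with a smooth density supported in the unit $\ell_1$ ball. Each coordinate slope of $\psi$ is at most $\eta/\sqrt d$ in absolute value. Hence both models have partial derivatives in $[0,2\eta/\sqrt d]$.

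The convolution changes values by at most $2\eta$, and $\int|\ell|\phi_\theta\le\eta(r+\sqrt{\bar\kappa})$ for every $\theta\in\Theta$. Therefore,

$$v(c_1)-v(c_0)\ge1-4\bar\kappa d^{-1/5}-2\eta(r+\sqrt{\bar\kappa}+2).$$

This exceeds $2\epsilon$ for a small constant $\eta$ and large $d$.

The two models agree near $x$ unless $\mathrm{dist}_1(x,T)\le R$, where $R=\sqrt d/\eta+1$. We cover the $\ell_1$ ball of radius $R$ by Maurey's argument (Pisier 1981). Each of its points is the mean of a random vector taking the value 0 or $\pm R$ times a coordinate vector. The average of $k=\lceil R^2/h^2\rceil$ independent copies has mean squared error at most $h^2$. So $(2d+1)^k\le e^{Cd^{4/5}}$ Euclidean balls of radius $h$ suffice. Applying (13) at their centers, translated by $x$, gives $\pi\le e^{-\Lambda_0+Cd^{4/5}}$. ∎

### 3.4 Sample-Average Approximation

We finally show that the SAA cannot reach the optimal rate. We also treat its self-normalized version, which maximizes

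$$\sum_jc(\xi_j)\frac{\phi_\theta(\xi_j)}{f(\xi_j)}\Big/\sum_j\frac{\phi_\theta(\xi_j)}{f(\xi_j)}.$$

Let $\phi_u=\phi_{(0,\Sigma_u)}$, $t_0=\prod_i\sqrt{\kappa_i}$ and $\Delta=t_0/\max_i\sqrt{\kappa_i}$.

**Theorem 4.** *Suppose that Assumption 1 holds.*

1. *If $n<\Delta/100$, then for every positive density $f$, neither the SAA nor its self-normalized version has accuracy $1/4$.*
2. *If $f=\phi_u$, then $\max_\theta\bar g_n(\theta)\ge(\Delta/n)\max_jc(\xi_j)$ for every model and every sample.*
3. *If $\mathscr M=\{0\}$, $f=\phi_u$ and $0<\epsilon\le1/2$, then the SAA has accuracy $2\epsilon$ once $n\ge C_0d^2t_0\epsilon^{-2}\log(t_0\epsilon^{-2})$.*

The density $\phi_u$ is the one used by Hu, Cao and Hong (2010). For a known mean and a fixed accuracy, Theorem 4 shows that it is the best choice for the SAA, up to a factor polynomial in $d$. The exponential loss comes from maximizing untruncated weights, because a rank-one change of the covariance matrix can be fitted to a single observation.

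*Proof.* Given $x$, put $y=\Sigma_u^{-1}x$, $D=\Sigma_u-I$ and

$$\Sigma(x)=I+\frac{Dyy^TD}{y^TDy},$$

with $\Sigma(x)=I$ if $Dy=0$. The Cauchy–Schwarz inequality shows that $\Sigma(x)\in\mathscr S$. Also $\Sigma(x)y=x$, so $x^T\Sigma(x)^{-1}x=x^T\Sigma_u^{-1}x$. Since $\det\Sigma(x)\le\max_i\kappa_i$, we obtain

$$\phi_{(0,\Sigma(x))}(x)\ge\Delta\,\phi_u(x). \tag{14}$$

This proves part 2. In part 3, every likelihood ratio is at most $t_0$. Thus $(\phi_u,t_0/\epsilon)$ is an $\epsilon$-cover for which (3) and (4) coincide, and Theorem 1 applies.

For part 1, suppose that one of the two estimators has accuracy $1/4$. Let $\mathcal B=\{x:\Delta\phi_u(x)>64nf(x)\}$. Then $\int_{\mathcal B^c}\phi_u\le64n/\Delta<0.64$, so $v(\mathbf 1_{\mathcal B})>1/4$. For this model, both estimators return 0 if the sample misses $\mathcal B$. Hence the index $\tau$ of the first observation in $\mathcal B$ satisfies $\Pr\{\tau\le n\}\ge3/4$.

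On this event, let $W_j$ be the likelihood ratio of $\xi_j$ at $\theta=(0,\Sigma(\xi_\tau))$. By (14), $W_\tau>64n$. Put $q=\int_{\mathcal B}f$. Given $\tau$ and $\xi_\tau$, each earlier weight has mean at most $1/(1-q)$, and each later weight has mean 1. Therefore,

$$\mathrm E\Big[\mathbf 1\{\tau\le n\}\sum_{j\le n,\,j\ne\tau}W_j\Big]\le\sum_{k=2}^n(k-1)q(1-q)^{k-2}+n\le2n .$$

With probability at least $3/4-1/8=5/8$, we thus have $\tau\le n$ and $\sum_{j\ne\tau}W_j\le16n$.

Now draw $c$ from Lemma 1 with $b=0$, independently of the sample. With probability at least $5/16$, the preceding event occurs and $c(\xi_\tau)=1$. Both estimators then return at least $4/5$. For small $\delta$, however, $v(c)\le0.54$ with probability at least $0.99$. So for some fixed model the error exceeds $1/4$ with probability above $0.3$, which is a contradiction. ∎

## 4 IMPLICATIONS FOR ROBUST POLICY EVALUATION

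Table 1 gives the asymptotic factor by which each additional input multiplies the number of runs, when the mean is known and all $\kappa_i=\kappa$.

Table 1: Growth Factor per Input

| $\kappa$ | Optimal, fixed accuracy: $\sqrt{S(\kappa)}$ | Optimal, coefficient of $\epsilon^{-2}$ for $\epsilon\le e^{-Cd}$: $\frac{\kappa+1}{2\sqrt\kappa}$ | SAA, accuracy $1/4$: $\sqrt\kappa$ |
|---|---|---|---|
| 2 | 1.030 | 1.061 | 1.414 |
| 4 | 1.124 | 1.250 | 2.000 |
| 10 | 1.363 | 1.739 | 3.162 |

The DICE study of Hu, Cao and Hong (2010) has $\kappa=2$, $d=8$ and $n=25000$. There $\Delta\approx11$, so our bounds cast no doubt on its findings. The same design breaks down for larger models. With $d=40$, a known mean and $c\equiv1$, each individual estimate $\bar g_n(\theta)$ has standard deviation at most $[(2/\sqrt3)^{40}/n]^{1/2}<0.12$. Yet by Theorem 4, their maximum exceeds 29 on every sample, although the true value is 1.

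Next suppose that the ambiguity sets are confidence regions of fixed level built from $m$ observations, where $d\to\infty$ and $m/d\to\infty$. The singular values of an $(m-1)\times d$ standard normal matrix lie within $\sqrt d+z$ of $\sqrt{m-1}$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek 2001, Theorem II.13). The resulting covariance interval has $\log\kappa\sim4\sqrt{d/m}$, and Hotelling's ellipsoid has $r^2=O(d/m)$. For a fixed $\epsilon\le1/4$, Theorem 3 gives

$$\log n^*(\epsilon)=(1+o(1))\frac{d^2}{m}+O(\log d).$$

By Theorem 4, the SAA needs

$$\log n\ge(2+o(1))\frac{d^{3/2}}{\sqrt m}-\log100 .$$

Hence a polynomial number of runs suffices exactly when $m=\Omega(d^2/\log d)$. The SAA can achieve this only when $m=\Omega(d^3/\log^2d)$. At $m=d^2$, the truncated estimator needs polynomially many runs and the SAA needs at least $e^{(2+o(1))\sqrt d}$.

These results are worst-case statements about bounded black boxes, and a particular model may be easier. They count runs and do not address the time needed to maximize (4) globally. We have not closed the factor of order $d^2$ in Theorem 1. For wide boxes of means, and for sets that bound only the variances and the smallest eigenvalue, Theorem 1 applies but we give no matching closed form.
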